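# THREE-POINT METHOD THAT SOLVES CONVEX PROGRAMS WITH HIDDEN CONSTRAINTS FROM IRREVERSIBLE AND UNRELIABLE CHOICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the three-point model of human feedback, a user holds one option and is shown two symmetric alternatives. The user switches if one of them is better and the improvement is noticed. No values are reported, and a switch cannot be undone. We prove that this feedback suffices to solve general convex programs to high accuracy. If improvements are noticed with probability at least $p$, then from a random start the iteration can be steered to accuracy $\varepsilon$ in $n^2p^{-1}\operatorname{polylog}(n/\varepsilon)$ steps. The objective may be nonsmooth or only quasiconvex, and the feasible set may be unknown. Up to logarithms, the factor $n^2$ is necessary even with exact function values. We also treat a user who may ignore every improvement below a threshold $\delta$. For convex objectives and one alternative per step, polynomially many steps give an error that is linear in $\delta$, up to logarithms. This dependence is optimal.

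**Keywords:** zero-order optimization · three-point method · hidden constraints · cutting planes · human feedback

## 1 INTRODUCTION

The stochastic three-point method (STP) of Bergou et al. (2020) replaces the current point by the best of itself and two symmetric neighbours. Anonymous (n.d.) interprets this as interaction with a person who sometimes overlooks an improvement and keeps the current option. That paper bounds the effect of such errors for smooth unconstrained objectives and a fixed distribution of directions. We ask which problems this interaction can solve when the alternatives are chosen as well as possible.

The usual guarantees for methods that keep their best point need smoothness and are polynomial in the condition number or in $1/\varepsilon$. This is the case for STP, for direct search (Dodangeh & Vicente, 2016) and for the (1+1) evolution strategy (Morinaga et al., 2022). On nonsmooth convex functions, direct search can stall away from the minimum (Kolda et al., 2003). On discrete domains with limited memory, having to keep the best point can cost an exponential factor (Doerr & Lengler, 2015).

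Much more is possible when queries have no side effects. A convex function can be minimized with $\widetilde O(n^2)$ evaluations (Protasov, 1996), also over a set given by a membership oracle (Lee et al., 2018). This is nearly optimal (Zhang et al., 2026). Comparisons of arbitrary pairs give acceleration and cutting planes for smooth functions (Karabag et al., 2021; Zhang & Li, 2024; Lobanov et al., 2024; Richtárik & Mahran, 2026). They also suffice for preferences with regular level sets (Scheinberg & Xiong, 2026).

These methods do not transfer to the three-point interaction. A successful query shrinks the set that is being explored. It may also leave the user near a corner, where only an exponentially small fraction of directions improve. To our knowledge, no published bound for this interaction on general convex functions is polynomial in $n$ and $\log(1/\varepsilon)$.

### 1.1 Contributions

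**A separation oracle from irreversible choices:** We compute a cutting plane through any prescribed point with $\widetilde O(n)$ three-point offers, amortized over calls (Lemma 6). The user need not visit that point.

**Near-optimal convex programming:** We obtain the bound $\widetilde O(n^2/p)$ for all three oracles of Anonymous (n.d.) (Theorem 8). No smoothness or Lipschitz constant is needed. Accuracy and conditioning enter only through logarithms.

**Users with limited sensitivity:** If improvements below $\delta$ may be ignored, a second method reaches an error nearly linear in $\delta$ (Theorem 10).

**Lower bounds:** The factor $n^2/p$, the linear dependence on $\delta$, and some condition on the starting point are all necessary (Theorem 11).

We borrow two ideas. Convex objects are nearly flat around random points (Bubeck & Eldan, 2015; Lee et al., 2018), and a direction can be recovered from sign tests by bisection (Karabag et al., 2021; Zhang & Li, 2024). The new ingredients are a sign test that works on an arbitrarily sharp ridge, and a membership test that barely changes the user's value.

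## 2 PROBLEM STATEMENT

### 2.1 Notation

We minimize $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ with $n\ge2$. The value $+\infty$ encodes constraints that the method does not know. The norm is Euclidean, $B(x,r)$ is a closed ball, and
$$K(x)=\{y:f(y)\le f(x)\}.$$
The *depth* of a point of a closed convex set is the radius of the largest ball around that point inside the set.

### 2.2 Assumptions

**Assumption 1.** Every set $\{f\le t\}$ is closed and convex. For real $t>\inf f$, we have $f<t$ on its interior.

This holds for closed convex functions and for their continuous, strictly increasing transformations.

**Assumption 2.** Numbers $0<\sigma_0\le R$ are known such that $f(x)<\infty$ and $K(x)\subseteq B(0,R)$ for every $x\in B(0,\sigma_0)$. The starting point $x^0$ is uniform in $B(0,\sigma_0)$.

Under these assumptions a minimizer $x^*$ exists. We write $f^*=f(x^*)$.

### 2.3 The model of interaction

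At iteration $k$ the method chooses a vector $q^k=\alpha_ks_k$ from the past iterates and its own randomness. The *candidates* are $x^k\pm q^k$. By quasiconvexity, at most one of them is strictly better than $x^k$. Then
$$x^{k+1}=\begin{cases}\text{the strictly better candidate},&\text{if it exists and is noticed},\\ x^k,&\text{otherwise}.\end{cases}\tag{1}$$
The method observes only $x^{k+1}$ and has no other way to move the point. Its memory is unrestricted and its arithmetic is exact.

**Assumption 3.** Numbers $p\in(0,1]$ and $\delta\ge0$ are known. Conditionally on the past and on $q^k$, a strictly better candidate $y$ with $f(x^k)-f(y)\ge\delta$ is noticed with probability at least $p$.

The three oracles of Anonymous (n.d.) satisfy this with $\delta=0$. For the coin-flip oracle, $p$ is the bias of the coin. For the sigmoid oracle, $p=1/2$. For the sigmoid with deterministic noise at most $b$ and fresh sub-Gaussian noise of variance proxy $s^2$, Jensen's inequality gives $p=(1+e^{b+s^2/2})^{-1}$.

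To *offer* $q$ means to repeat (1) with $q^k=q$ until the point moves, at most $m$ times. An offer misses an improvement covered by Assumption 3 with probability at most $e^{-pm}$. We call the oracle *reliable* if no such miss occurs. We analyse reliable oracles and choose $m$ at the end.

## 3 THREE PROCEDURES FOR CHOOSING THE OFFERS

### 3.1 Geometric preliminaries

**Lemma 4.** Let $X$ be uniform in a ball of radius $\sigma$. Let $F$ be a quasiconvex Borel function, possibly taking the value $+\infty$, and let $C$ be a convex set.

1. For fixed $q$, $\ \mathbb P\big(F(X+q)>F(X)\text{ and }F(X-q)>F(X)\big)\le n\|q\|/\sigma$.
2. For $a>0$, $\ \mathbb P(\operatorname{dist}(X,\partial C)\le a)\le2na/\sigma$.
3. Let $\mathcal N_a(X)$ be the set of unit vectors $u$ such that $\langle u,y-X\rangle\le a$ whenever $F(y)\le F(X)$. For $0<\eta\le1$,
$$\mathbb P(\operatorname{diam}\mathcal N_a(X)>\eta)\le\frac{150\,n^{3/2}a}{\eta^2\sigma}.$$

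**Lemma 5.** Let $C$ be closed and convex with $B(z,r)\subseteq C\subseteq B(0,R)$. Let $\|y\|\le2R$, $v\ne0$ and $0<b\le r/2$. Then either $C$ contains a ball of radius $b$ centred on $y+\mathbb Rv$, or some unit vector $u\perp v$ satisfies $\langle u,x-y\rangle\le6bR/r$ for all $x\in C$.

Both lemmas are proved in Appendix A.1.

### 3.2 The separation procedure

Fix a target level $\ell$ such that $\{f\le\ell\}$ contains a ball $B(z,r)$. The radius $r\le\sigma_0$ is known and the centre is not. Let $Q$ be a large parameter.

Besides the current point $x$, we store the ball $B(\bar x,\sigma)$ from which it was drawn as a candidate. To initialize, set $\bar x=x^0$ and $\sigma=r/Q^2$, and offer one uniform vector from $B(0,\sigma)$.

The procedure makes growing offers along a line towards $c$ until one is refused. It then finds a hyperplane that nearly contains this line and has the target ball on one side. The subroutine $\mathrm{Sign}(e)$ returns $\varsigma\in\{\pm1\}$, and we say that it *marks* the vector $\varsigma e$. Marked vectors will have almost no positive component along the normal we seek.

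**Separate$(c)$**, for $c\in B(0,R)$:

1. *Push.* Let $\bar v$ have length $Q\sigma$ and point from $\bar x$ to $c$ (in any direction if $c=\bar x$). Offer $v=\bar v+\xi$, with $\xi$ uniform in $B(0,2\sigma)$. If the point moves from $x$ to $x\pm v$, set $\bar x=x\pm\bar v$, double $\sigma$, and repeat this step.
2. Keep the refused vector $v$, and put
$$y=x,\qquad a=\sigma Q^{-10},\qquad h=\sigma Q^{-12},\qquad \rho=\sigma Q^{-16}.$$
3. Take an orthonormal basis $e_1,\dots,e_{n-1}$ of $v^\perp$ and set $g=e_1$. For $j=2,\dots,n-1$, let $e(\phi)=g\cos\phi+e_j\sin\phi$. One call of Sign gives angles with $|\phi_1-\phi_2|=\pi$ such that $e(\phi_1)$ and $-e(\phi_2)$ are marked. Bisect with Sign, preserving this property, until $|\phi_1-\phi_2|\le1/Q$. Replace $g$ by $e(\phi_1+\pi/2)$.
4. Return $\hat u=-\mathrm{Sign}(g)\,g$. Store the ball from which the last accepted candidate was drawn. Its radius is $\rho/(20Q)$.

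### 3.3 The sign test

After a line search along $v$, the improving directions in the plane of $e$ and $v$ may form a very narrow wedge. We search for this wedge from long steps to short ones. Refusals at one length, followed by a move at half that length, locate the wedge more precisely.

**Sign$(e_0)$**, for a unit vector $e_0\perp v$:

1. *Line search.* Set $w=2$. While $w\|v\|>\rho/Q$, offer $sv$ with $s$ uniform in $[w/3,2w/3]$, and replace $w$ by $2w/3$.
2. Let $e$ be uniform in $e_0+(B(0,1/Q)\cap v^\perp)$. Write $D(s)=he+sv$. Set $s=0$, $w=2$ and $\kappa=0$.
3. *Stage.* For the levels $\tau=\frac1Q,\frac1{2Q},\frac1{4Q},\dots$, and within each level for $i=-8,\dots,8$, offer
$$\tau\big(D(s_i)+\zeta\big),\qquad s_i=s+iw/8,$$
with a fresh $\zeta$ uniform in $B(0,\rho/20)$. Stop at the first move. If it goes to $x\pm\tau(D(s_i)+\zeta)$, add $\pm\tau$ to $\kappa$.
4. If $\tau<1/Q$, set $s=s_i$, halve $w$, and start another stage. If $\tau=1/Q$, return the sign of the sum of the last two values of $\kappa$.

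**Lemma 6.** Let Assumptions 1 and 2 hold, and let the oracle be reliable with $\delta=0$. Let $Q\ge(CnR/r)^3$ for a large absolute constant $C$. Call Separate at $c_1,\dots,c_M$, each determined by the earlier outputs. There is $N_0=O(Mn\log^4Q)$ such that, with probability at least $1-10N_0/Q$, one of the following happens within $N_0$ offers:

- the current point satisfies $f(x)\le\ell$;
- all $M$ calls finish, and their outputs satisfy $\langle\hat u_j,z-c_j\rangle\le-r/2$.

The proof is in Appendix A.1.

### 3.4 The ray probe

The preceding procedures use very small improvements. For $\delta>0$ we need a different tool, and here only the single candidate $x^k+q^k$ is shown.

Let $f$ be convex with $f(x^0)-f^*\le\Delta$, and suppose that $\operatorname{dist}(x^0,K(x))>d>0$. Along a ray from $x^0$, convexity prevents $f$ from falling steeply where the ray enters $K(x)$. We therefore explore the convex sets
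$$W_t=\{s(y-x^0):s\ge0,\ f(y)\le t\}\cap B(0,1).$$

**Probe$(q)$.** Answer *yes* if $q=0$ and *no* if $\|q\|>1$. Otherwise put $\theta=\delta d/\Delta$ and offer the candidates
$$x^0+(d+j\theta)\,q/\|q\|,\qquad j=0,1,\dots$$
Stop after the second move, or once $d+j\theta>2R$. Answer *yes* if the point has moved and *no* otherwise.

**Lemma 7.** In this setting, let Assumptions 1 and 2 hold and let the oracle be reliable.

1. Each move of a probe lowers $f$ by less than $2\delta$. For a probe started at $x$, *yes* implies $q\in W_{f(x)}$ and *no* implies $q\notin W_{f(x)-2\delta}$.
2. Let $f^*+\varepsilon\le t\le f(x)$ and $0<b\le\varepsilon/2$. In any affine coordinates in which $W_t$ has diameter at most 2, every point of depth at least $8Rb/(\varepsilon d)$ in $W_t$ belongs to $W_{t-b}$.

The proof is in Appendix A.1.

## 4 CHOICE OF PARAMETERS AND CONVERGENCE ESTIMATES

Throughout this section, $\beta\in(0,1/2]$ is the permitted failure probability. The proofs are in Appendix A.2.

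### 4.1 Quasiconvex

**Theorem 8 (Main result).** Let Assumptions 1–3 hold with $\delta=0$, and let $\{f\le\ell\}$ contain a ball of known radius $r\le\sigma_0$. There is a rule for choosing $q^k$ in (1) such that $f(x^N)\le\ell$ with probability at least $1-\beta$, where
$$N=O\!\left(\frac{n^2}{p}\log^6\frac{nR}{r\beta}\right).$$

**Corollary 9.** Let Assumptions 1–3 hold with $\delta=0$. Let $f$ be convex, with $f-f^*\le\Delta$ on $B(0,\sigma_0)$, and let $0<\varepsilon\le\Delta$. Then $f(x^N)-f^*\le\varepsilon$ with probability at least $1-\beta$ after
$$N=O\!\left(\frac{n^2}{p}\log^6\frac{nR\Delta}{\sigma_0\varepsilon\beta}\right)$$
iterations.

For example, this covers linear programs whose objective and constraints are all unknown. The number of constraints does not enter the bound.

### 4.2 Convex, with a sensitivity threshold

**Theorem 10.** There is an absolute constant $C$ with the following property. Let Assumptions 1–3 hold. Let $f$ be convex, with $f-f^*\le\Delta$ on $B(0,\sigma_0)$, and let $0<\varepsilon\le\Delta$. Put
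$$P=\frac{2nR}{\sigma_0\beta}\ln\frac{2\Delta}{\varepsilon}.$$
If $\delta\le\varepsilon P^{-C}$, then a method that shows one candidate per iteration achieves $f(x^N)-f^*\le\varepsilon$ with probability at least $1-\beta$, where $N\le p^{-1}(P\Delta/\varepsilon)^{O(1)}$.

Suppose that a gain $g$ is noticed with probability at least $\varphi(g)$, for a nondecreasing function $\varphi$. The theorem applies with $p=\varphi(\varepsilon P^{-C})$. Every sensitivity that vanishes polynomially at zero therefore permits a polynomial number of iterations.

### 4.3 Lower bounds

**Theorem 11.** The following statements hold for all randomized methods, with one candidate or two symmetric candidates per iteration. The hard functions are convex and have $\sigma_0=R=1$ and $\Delta\le4$.

1. For the coin-flip oracle, large $n$ and $\varepsilon\le n^{-1/2}$, success with probability $3/4$ requires $N=\Omega(n^2/(p\log n))$.
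2. For the oracle that notices exactly the gains of at least $\delta>0$, and $\varepsilon\le1/8$, success with probability $1/2$ requires
$$(10\varepsilon/\delta+1)\log_2(2N+1)\ge n-1.$$
3. If the random start is replaced by $x^0=0$, then error below $1/2$ with probability $1/2$ requires $N\ge e^{n/8}/4$, even for $p=1$ and $\delta=0$.

Part 1 is a direct consequence of Zhang et al. (2026). Part 2 uses a counting argument in the spirit of Teytaud & Gelly (2006).

## 5 SUMMARY OF THE ESTIMATES

| Objective | Oracle | Guarantee | Source |
|---|---|---|---|
| $L$-smooth, convex | coin flip | $N=O(nLR^2/(p\varepsilon))$ | Anonymous (n.d.) |
| $L$-smooth, $\lambda$-strongly convex | coin flip | $N=\widetilde O(nL/(p\lambda))$ | Anonymous (n.d.) |
| Quasiconvex, hidden constraints | $\delta=0$ | $N=\widetilde O(n^2/p)$, nearly optimal | Theorems 8, 11 |
| Convex, hidden constraints | $\delta>0$ | error $\delta P^{O(1)}$, nearly optimal in $\delta$ | Theorems 10, 11 |

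Table 1: The first two rows use directions uniform on the sphere.

### 5.1 What remains open

The steps in Theorem 8 can be exponentially small in $n$. Theorem 10 does not rely on tiny gains, but it drops the mirror candidate, and its cost is polynomial in $1/\varepsilon$ and $R/\sigma_0$. We do not know whether one method can have both advantages. We also leave open the optimal power of $n$ in the error of Theorem 10.

## REFERENCES

Anonymous. Three-point method with zero-order oracle that inexactly and randomly compares function values. Manuscript under review, n.d.

E. H. Bergou, E. Gorbunov, and P. Richtárik. Stochastic three points method for unconstrained smooth minimization. *SIAM Journal on Optimization*, 30(4), 2020.

S. Bubeck and R. Eldan. Multi-scale exploration of convex functions and bandit convex optimization. arXiv:1507.06580, 2015.

M. Dodangeh and L. N. Vicente. Worst case complexity of direct search under convexity. *Mathematical Programming*, 155, 2016.

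C. Doerr and J. Lengler. Introducing elitist black-box models: When does elitist selection weaken the performance of evolutionary algorithms? arXiv:1508.06802, 2015.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10, 1960.

M. O. Karabag, C. Neary, and U. Topcu. Smooth convex optimization using sub-zeroth-order oracles. *AAAI*, 2021.

T. G. Kolda, R. M. Lewis, and V. Torczon. Optimization by direct search: New perspectives on some classical and modern methods. *SIAM Review*, 45(3), 2003.

Y. T. Lee, A. Sidford, and S. S. Vempala. Efficient convex optimization with membership oracles. *COLT*, 2018. Theorem numbers refer to arXiv:1706.07357.

A. Lobanov, A. Gasnikov, and A. Krasnov. Acceleration exists! Optimization problems when oracle can only compare objective function values. arXiv:2402.09014, 2024.

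D. Morinaga, K. Fukuchi, J. Sakuma, and Y. Akimoto. Convergence rate of the (1+1)-evolution strategy on locally strongly convex functions with Lipschitz continuous gradient. arXiv:2209.12467, 2022.

V. Yu. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. *Mathematical Notes*, 59(1), 1996.

P. Richtárik and A. Mahran. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533, 2026.

K. Scheinberg and Z. Xiong. Function-free optimization via comparison oracles. arXiv:2604.26867, 2026.

O. Teytaud and S. Gelly. General lower bounds for evolutionary algorithms. *PPSN IX*, 2006.

C. Zhang and T. Li. Comparisons are all you need for optimizing smooth functions. arXiv:2405.11454, 2024.

H. Zhang, C. Zhang, Z. Qi, and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

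## A APPENDIX

### A.1 Proofs of the lemmas

**Proof of Lemma 4.**

*Part 1.* Suppose that $x$ and $x+tq$, with $t\ge1$, both have the stated property. The point $x+q$ lies between them and $F(x+q)>F(x)$, so quasiconvexity gives $F(x+tq)>F(x)$. The same argument from the other end gives the reverse inequality, a contradiction.

Hence the exceptional set meets each line parallel to $q$ in a set of diameter at most $\|q\|$. Integrate over these lines. The central section of the ball has volume at most $n/(2\sigma)$ times that of the ball, as the inscribed double cone shows.

*Part 2.* The level sets of the signed distance to $\partial C$ are boundaries of convex sets. The part of such a boundary inside the ball has area at most that of the sphere. The coarea formula gives the bound.

*Part 3.* Suppose that $u,u'\in\mathcal N_a(X)$ and $\|u-u'\|>\eta$. The vectors $u_\pm=(u\pm u')/2$ are orthogonal. For an independent standard Gaussian vector $g$, the event
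$$\langle u_-,g\rangle\ge\|u_-\|,\qquad|\langle u_+,g\rangle|\le\eta/4$$
has probability at least $0.03\eta$. On this event, $q=4ag/\eta$ satisfies $\langle u,q\rangle>a$ and $\langle u',-q\rangle>a$. Hence $F(X\pm q)>F(X)$. Averaging part 1 over $g$ gives
$$0.03\,\eta\;\mathbb P(\operatorname{diam}\mathcal N_a(X)>\eta)\le\frac{4n^{3/2}a}{\eta\sigma}.\qquad\square$$

**Proof of Lemma 5.** Put $\lambda=2b/r\le1$ and $y'=y+\lambda(y-z)$. If $y'+\mathbb Rv$ meets $C$ at a point $x$, then $(x+\lambda B(z,r))/(1+\lambda)$ is a ball in $C$. It has radius at least $b$ and its centre lies on $y+\mathbb Rv$.

Otherwise a unit vector $u\perp v$ separates $C$ from that line. Then $\langle u,x-y\rangle\le\|y'-y\|\le3R\lambda$ for all $x\in C$. $\square$

**Proof of Lemma 6.** We follow the run while $f(x)>\ell$. Then $B(z,r)\subseteq K(x)$, and any candidate in the interior of $K(x)$ is accepted.

*Step 1: exceptional events.* Given $v$, call a point $x$ *$H$-free* if $x+Hv$ or $x-Hv$ belongs to $K(x)$. Given $v$ and $a=\sigma Q^{-10}$, define the quasiconvex function
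$$F(x)=\max\big\{\ell,\ \inf\{f(x'):\operatorname{dist}(x',x+\mathbb Rv)\le a\}\big\}.$$
We exclude the following events.

- (E1) The initial offer is refused.
- (E2) A candidate of a push is within distance $a$ of $\partial K(x)$.
- (E3) A candidate $X$ whose acceptance would be followed by a push is not $Q^{-20}$-free, or has $\operatorname{diam}\mathcal N_{3a}(X)>Q^{-4}$. Here $v$, $a$ and $F$ refer to that next push.
- (E4) A line-search candidate is not $Q^{-20}$-free, or a candidate at level $\tau$ is not $\tau Q^{-19}$-free.
- (E5) In a call of Sign, $|\langle u,e\rangle|<Q^{-3}$. Here $u$ is the vector of Step 3 below, which is fixed before $e$ is drawn.

We bound each probability when the candidate is drawn, without conditioning on its acceptance. Note that $\|v\|\le2Q\sigma$.

For (E1), use Lemma 4(1) and the fact that $\partial K(x^0)$ has measure zero. For (E2), use Lemma 4(2).

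In (E3), $X$ is uniform in the ball $B(\bar x,\sigma)$ that would be stored. The next $v$ would be computed from $\bar x$, $\sigma$, the query point and a fresh $\xi$. None of these depends on $X-\bar x$, because the answer of Sign uses only the signed levels. So Lemma 4(1) and 4(3) apply, and the latter gives $450n^{3/2}Q^{-2}$.

In (E4), a line-search candidate is uniform in an interval of length at least $Q^{-18}\|v\|/6$. The proof of Lemma 4(1) gives the bound $6Q^{-2}$. For a candidate at level $\tau$, Lemma 4(1) gives $40nQ^{-2}$.

The slab in (E5) has probability at most $nQ^{-2}$.

Each offer thus contributes at most ten events, each of probability at most $1/Q$. Assume that none occurs during the first $N_0$ offers.

*Step 2: the geometry after a refused push.* Let $\mathcal T$ be the closed tube of radius $a$ around $y+\mathbb Rv$. By the refusal and (E2), the points $y\pm v$ are farther than $a$ from $K(y)$. Since $K(y)$ is convex and contains $y$,
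$$K(y)\cap\mathcal T\subseteq\{y+tv+b:\ |t|<1,\ b\perp v\}.\tag{2}$$
Put $K_0=\{f\le F(y)\}\supseteq B(z,r)$ and
$$U=\{u\perp v:\ \|u\|=1,\ \langle u,x-y\rangle\le2a\text{ for all }x\in K_0\}.$$
By compactness of the sublevel sets, $\{F\le F(y)\}=K_0+\mathbb Rv+B(0,a)$. Hence $U\subseteq\mathcal N_{3a}(y)$, and (E3) gives
$$\operatorname{diam}U\le Q^{-4}.\tag{3}$$

Separate makes $O(n\log Q)\le Q$ calls of Sign. We show by induction that each call ends at a $Q^{-20}$-free point and moves the point by at most $h$ orthogonally to $v$. The first call starts at $y$, which is $Q^{-20}$-free by (E3). Since $a=Q^2h$, all the lines used below lie in $\mathcal T$.

*Step 3: the line search.* We claim that $\operatorname{int}K(x)$ meets $x+\mathbb Rv$ only within $x+(-w,w)v$. Initially this follows from (2).

If $sv$ is refused, convexity confines the interior points to $x+(-s,s)v$. If the point moves to $x+sv$, the old point lies outside the new sublevel set. The new interior points then lie in $x+(0,w)v$. A move to $x-sv$ is symmetric. In all cases the claim holds with $2w/3$ in place of $w$.

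Let $x_1$ be the final point. No ball of radius $2\rho/Q$ in $K(x_1)$ is centred on $x_1+\mathbb Rv$. Lemma 5 gives a unit vector $u\perp v$ with
$$\langle u,x-x_1\rangle\le\frac{12\rho R}{rQ}\le\frac\rho{100}\qquad\text{for all }x\in K(x_1).\tag{4}$$
Since $x_1\in\mathcal T$, we have $K_0\subseteq K(x_1)$, and so $u\in U$.

Put $\gamma=Q^{-3}$, so that $\rho=h\gamma/Q$. By (E5), there is a sign $\varsigma$ with $\langle u,\varsigma e\rangle\le-\gamma$. We show that Sign returns $\varsigma$. Replacing $(e,v,\kappa)$ by $(-e,-v,-\kappa)$ if necessary, we may assume that $\varsigma=1$.

*Step 4: a ball that stays acceptable.* During the first $Q/100$ stages the current point lies in
$$Z=\{x_1+\kappa he+tv+\chi:\ |\kappa|\le0.01,\ t\in\mathbb R,\ \|\chi\|\le\rho/100\},$$
where $\chi$ is the accumulated perturbation. Let $K'=\{f\le\max(\ell,\min_Zf)\}$. This set meets $Z$, contains $K_0$, and is contained in $K(x)$ throughout these stages.

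Apply Lemma 5 to $K'$, the point $x_1+he$ and the radius $\rho$. The second alternative would give a unit vector $u'\perp v$ with
$$\langle u',x-x_1-he\rangle\le6\rho R/r\le h\gamma/4\qquad\text{for all }x\in K'.$$
Then $u'\in U$, and (3) gives $\langle u',e\rangle\le-\gamma/2$. At a point of $K'\cap Z$ the left side is at least $0.99h\gamma/2-\rho/100>h\gamma/4$, a contradiction.

Therefore $B(z^*,\rho)\subseteq K'$ for some $z^*=x_1+D(s^*)$. By (2), $|s^*|<2$.

At the start of each stage, redefine $s^*$ by $z^*+\chi=x+\lambda D(s^*)$, where $\lambda=1-\kappa\in[0.99,1.01]$. By convexity,
$$x+\mu D(s^*)\text{ has depth at least }0.9\mu\rho\text{ in }K(x)\qquad(0<\mu\le\lambda).\tag{5}$$

*Step 5: the invariant $|s^*-s|\le w$.* It holds at the first stage. Suppose that a stage ends at a level $\tau<1/Q$, with a move to $x'=x+\tau'(D(s_i)+\zeta)$, where $\tau'=\pm\tau$. Put
$$A=\frac{2\tau-\tau'}{\lambda-\tau'}.$$
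Then $0<A\le1/3$ and $A\lambda=2\tau-(1-A)\tau'\ge\tau$. Moreover,
$$(1-A)x'+A\big(x+\lambda D(s^*)\big)=x+2\tau D(s')+(1-A)\tau'\zeta,\qquad s'=s^*\pm\tfrac{1-A}2(s_i-s^*).$$
Since $x'\in K(x)$, (5) shows that $x+2\tau D(s')$ has depth at least $0.85\tau\rho$ in $K(x)$. By (5) and convexity, the same holds for every slope between $s^*$ and $s'$.

All offers at level $2\tau$ were refused, and their perturbations have norm at most $0.1\tau\rho$. So no grid slope lies between $s^*$ and $s'$, endpoints included. Since $s^*\in[s-w,s+w]$, this gives $|s'-s^*|<w/8$, and hence $|s_i-s^*|<3w/8$. The new value of $s^*$ is
$$s_i+\frac{\lambda}{\lambda-\tau'}(s^*-s_i),$$
which is within $w/2$ of $s_i$. This proves the invariant.

Once $w\|v\|\le\rho/2$, (5) shows that the offer with $\tau=1/Q$ and $i=0$ cannot be refused. There are therefore $O(\log Q)\le Q/100$ stages.

*Step 6: the length of a stage.* Let $x$ be $H$-free. Choose $i\in\{-8,8\}$ so that $(s_i-s^*)v$ is zero or points in the free direction. The point $x+\tau D(s_i)$ is the midpoint of
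$$x+2\tau D(s^*)\qquad\text{and}\qquad x+2\tau(s_i-s^*)v.$$
If $8\tau\le H$, the second point lies in $K(x)$. The midpoint then has depth at least $0.9\tau\rho$, so the offer is accepted. Thus the stage ends at a level $\tau\ge\min\{1/Q,H/16\}$.

The point $x_1$ is $Q^{-20}$-free, by (E4) if the line search moved and by the induction hypothesis otherwise. Applying (E4) repeatedly, stage $j$ ends at a level of at least $Q^{-21j}$. The whole call therefore makes $O(\log^3Q)$ offers. Its last point lies in $Z$ and is $Q^{-20}$-free, which completes the induction of Step 2.

*Step 7: the answer.* Every point visited in the stages satisfies (4). Hence $\kappa h\langle u,e\rangle\le\rho/50$, which gives $\kappa\ge-1/(50Q)$. The last two values of $\kappa$ differ by $1/Q$, so their sum is positive. Thus Sign returns $\varsigma$.

Fix $u_*\in U$. By (3) and $\|e-e_0\|\le1/Q$, every marked vector has inner product at most $1/Q$ with $u_*$. Each bisection therefore ends with $|\langle u_*,e(\phi_1)\rangle|\le2/Q$. These $n-2$ vectors and the final $g$ form an orthonormal basis of $v^\perp$. The last call selects the correct orientation, so $\|\hat u-u_*\|\le4\sqrt n/Q$.

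An accepted push has $\|v\|\le2R$, so $\sigma\le5R/Q$ at all times. Using $u_*\perp v$, $\|y-\bar x\|\le\sigma$ and $\|c-\bar x\|\le3R$, we get
$$|\langle u_*,c-y\rangle|\le\sigma+6R/Q\le11R/Q.$$
Also $\langle u_*,z-y\rangle\le2a-r$, because $B(z,r)\subseteq K_0$. Consequently,
$$\langle\hat u,z-c\rangle\le-r+2a+(11+8\sqrt n)R/Q\le-r/2.$$

It remains to count offers. The radius $\sigma$ starts at $r/Q^2$, doubles at each accepted push, and is divided by $20Q^{17}$ once per call of Separate. There are thus $O(M\log Q)$ pushes. The calls of Sign use $O(Mn\log^4Q)$ offers. $\square$

**Proof of Lemma 7.**

*Part 1.* Let $g(s)=f(x^0+sq/\|q\|)$. If $d\le s\le s'\le s+\theta$ and $g(s')<\infty$, convexity gives
$$g(s)-g(s')\le\frac{s'-s}{s'}\big(g(0)-g(s')\big)\le\frac{\theta\Delta}{d}=\delta.\tag{6}$$
The first candidate lies outside $K(x)$. The predecessor of an accepted candidate is either the current point or was refused. In both cases its value exceeds the current value minus $\delta$. By (6), the gain is below $2\delta$.

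If no move occurs, all grid values exceed $f(x)-\delta$. Then (6) gives $g>f(x)-2\delta$ on $[d,2R]$, and the rest of the ray lies outside $K(x)$. The claim about *yes* is immediate.

*Part 2.* Put $o=(x^*-x^0)/(2R)$, $\lambda=b/\varepsilon$ and $\nu=4R\lambda/d$. Let $q=s(y-x^0)\in W_t$ with $f(y)\le t$, so that $s\le1/d$. By convexity, $f((1-\lambda)y+\lambda x^*)\le t-b$. Hence the cone generated by $W_{t-b}$ contains
$$q+\nu'o,\qquad\nu'=\frac{2Rs\lambda}{1-\lambda}\le\nu.$$
It also contains $o$. Therefore $(q+\nu o)/(1+\nu)\in W_{t-b}$ for every $q\in W_t$.

This map is a homothety with centre $o\in W_t$, so the statement is affine invariant. If $q'$ has depth at least $2\nu$ in the given coordinates, then $q'+\nu(q'-o)\in W_t$, and the image of this point is $q'$. $\square$

### A.2 Proofs of the theorems

**Proof of Theorem 8.** Take $Q=(CnR/(r\beta))^3$ and $M=\lceil3n\ln(2R/r)\rceil$. We run the classical centre-of-gravity method. Let $G_1=B(0,R)$, let $c_j$ be the centroid of $G_j$, and put
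$$G_{j+1}=G_j\cap\{x:\langle\hat u_j,x-c_j\rangle\le0\},\qquad\hat u_j=\mathrm{Separate}(c_j).$$
A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum, 1960). Hence $\operatorname{vol}G_{M+1}<\operatorname{vol}B(z,r/2)$.

The second alternative of Lemma 6 would give $B(z,r/2)\subseteq G_{M+1}$, which is impossible. So a reliable oracle reaches level $\ell$ within $N_0=O(n^2\log^5Q)$ offers, except with probability $10N_0/Q\le\beta/2$.

Choose $m=\lceil p^{-1}\ln(2N_0/\beta)\rceil$. With probability at least $1-\beta/2$, the first $N_0$ offers have the same outcomes as with a reliable oracle. Take $N=mN_0$. Since $f(x^k)$ never increases, $f(x^N)\le\ell$. $\square$

**Proof of Corollary 9.** By convexity, $f\le f^*+\varepsilon$ on the ball $(1-\varepsilon/\Delta)x^*+(\varepsilon/\Delta)B(0,\sigma_0)$. Apply Theorem 8 with $r=\sigma_0\varepsilon/\Delta$. $\square$

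**Proof of Theorem 10.** We use two known facts.

- *Separation from membership* (Lee et al., 2018, Theorem 14, after rescaling). Let $W$ be convex with $B(q_0,1/k)\subseteq W\subseteq B(q_0,2)$, and let $0<\eta<1/2$. Suppose that a membership test answers *yes* only on $W$, and answers *no* only outside $W$ or at depth below $\eta'=(\eta/(nk))^{O(1)}\le\eta$. Then $O(n\log(nk/\eta))$ tests achieve the following for a given $q'$, with probability at least $1-\eta$. They either certify $\operatorname{dist}(q',W)\le\eta$, or give a unit vector $g$ with $\langle g,x-q'\rangle\le\eta$ for all $x$ of depth at least $\eta$ in $W$.
- *Shallow cuts* (Grötschel et al., 1988, Section 3.3). Let $E$ be an ellipsoid with centre $c$, and let $h_E(g)=\max_{x\in E}\langle g,x-c\rangle$. The set $\{x\in E:\langle g,x-c\rangle\le h_E(g)/(2n)\}$ lies in an explicit ellipsoid of volume at most $e^{-\Omega(1/n)}\operatorname{vol}E$.

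We may assume that $\delta=\varepsilon P^{-C}$. We first treat a reliable oracle, and follow the run while $f(x)>f^*+\varepsilon$.

*Step 1: leaving $x^0$.* Put $\sigma=\beta\sigma_0/(100n)$ and $d=\beta\sigma/(100n)$. Draw $\zeta$ uniformly from $B(0,\sigma)$. Offer $x^0+\zeta$ and, if it is refused, offer $x^0-\zeta$.

For each $Y\in\{x^0,x^0+\zeta,x^0-\zeta\}$, the density of $(Y,\zeta)$ is at most twice that of an independent pair with $Y$ uniform in $B(0,\sigma_0+\sigma)$. By Lemma 4(1,2), except with probability $6(n\sigma/\sigma_0+4nd/\sigma)\le\beta/3$, all three points have the following property. One of $Y\pm\zeta$ lies in $K(Y)$, and neither is within $d$ of $\partial K(Y)$.

A point of depth at least $d$ in $K(x^0)$ has gain at least $\varepsilon d/(3R)\ge\delta$. To see this, extend the segment from $x^*$ through that point by length $d$ and use convexity.

So the point moves to some $x=x^0+\varsigma\zeta$. Since $x^0\notin K(x)$, we get
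$$\operatorname{dist}(x^0,K(x))>d,\qquad B(x+\varsigma\zeta,d)\subseteq K(x).$$
Thus $W_{f(x)}$ contains a known ball of radius $1/k$, where $k=2R/d\ge8n^{3/2}$.

*Step 2: parameters.* We work in epochs. An epoch begins at the level $t=f(x)$ with an ellipsoid $E\supseteq W_t$. In coordinates in which this ellipsoid is the unit ball, a ball $B(q_0,1/k)\subseteq W_t$ is known. These coordinates stay fixed during the epoch. The first ellipsoid is $B(0,1)$.

The ellipsoid changes only by shallow cuts. In the original coordinates, $W_t$ contains a ball of radius $\sigma_0\varepsilon/(2R\Delta)$, by the proof of Corollary 9. So the number of valid cuts over all epochs is at most
$$T=O\big(n^2\ln(2R\Delta/(\sigma_0\varepsilon))\big).$$
Put $\eta=\min\{1/(44nk^2),\,\beta/(3T)\}$. An epoch will use at most $L=O(Tn\log(nk/\eta))$ probes. Put $b=(4L+6)\delta$.

Both $L$ and $1/\eta'$ are at most $P^{O(1)}$, with exponents independent of $C$. We can therefore choose $C$ so that $8Rb/(\varepsilon d)\le\eta'$. Each probe lowers $f$ by at most $4\delta$. By Lemma 7, Probe is a membership test for $W_t$ with tolerance $\eta'$ throughout the epoch.

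*Step 3: cuts.* Let the current ellipsoid $E$ have centre $c$ and semi-axis vectors $b_1,\dots,b_n$. Probe the $2n$ points $c\pm b_i/(4n)$. Suppose that one of them, $q$, receives *no*. We find a unit vector $g$ with
$$\langle g,x-q\rangle\le11k\eta\qquad\text{for all }x\in W_t.\tag{7}$$

If $q$ is outside the unit ball of the epoch's coordinates, take $g=q/\|q\|$.

Otherwise apply the separation routine at $q'=q+4k\eta(q-q_0)$. If $q'$ were within $\eta$ of $W_t$, then $q$ would have depth at least $3\eta/(1+4k\eta)>\eta'$, contradicting *no*. So the routine returns a vector $g$. Every point of $W_t$ is within $2k\eta$ of a point of depth at least $\eta$, and $\|q'-q\|\le8k\eta$. This proves (7).

Since $E\supseteq B(q_0,1/k)$, we have $h_E(g)\ge1/k$. So (7) gives $\langle g,x-c\rangle\le h_E(g)/(2n)$ on $W_t$. Make the shallow cut and repeat this step. The routine is called at most $T$ times in total, so all calls succeed with probability at least $1-\beta/3$.

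*Step 4: progress.* Eventually all $2n$ points receive *yes*. In coordinates in which the current $E$ is the unit ball, their convex hull contains $B(c,1/(4n^{3/2}))$. Lemma 7(2) gives $B(c,1/k)\subseteq W_{t-b}$. In particular $c$ is not the apex of the cone. Probe $c$ and end the epoch. The value is still at least $t-b$, so the next epoch can start with this ellipsoid and $q_0=c$.

Let $t'$ be the value just before this last probe. The minimum of $f$ on the probed ray is at most $t-b\le t'-6\delta$. By (6), the last grid point not beyond a minimizer on the ray has value at most $t'-5\delta$. The probe can neither refuse this point nor reach its value in two moves. So it stops earlier, after two moves.

The value at the second of these moves exceeds the minimum on the ray by at least $2\delta$, and the distance to the minimizer is at most $2R$. By convexity, $f$ falls at rate at least $\delta/R$ between the two moves. Each epoch therefore gains at least $\theta\delta/R$.

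It follows that there are at most $1+R\Delta/(\theta\delta)$ epochs, each with at most $L(1+2R/\theta)$ offers. The total is $N_0=(P\Delta/\varepsilon)^{O(1)}$ offers. Taking $m=\lceil p^{-1}\ln(3N_0/\beta)\rceil$ makes the oracle reliable except with probability $\beta/3$. $\square$

**Proof of Theorem 11.**

*Part 1.* Zhang et al. (2026) prove the following for large $n$ and $\varepsilon\le n^{-1/2}$. Any randomized algorithm that minimizes all 2-Lipschitz convex functions on the unit ball to accuracy $\varepsilon$, with probability $1/2$, needs $\Omega(n^2/\log n)$ exact values.

Extend these functions by $+\infty$. Simulate (1) by tossing the coin first and evaluating the candidates only on success. This uses at most $1+2pN$ values in expectation. By Markov's inequality, stopping after $4(1+2pN)$ values loses probability at most $1/4$. The bound follows.

*Part 2.* Let $z$ be uniform in $B(0,2\varepsilon)$ and
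$$f(x)=\max\{\|x-z\|,\ 2\|x\|-6\varepsilon\}.$$
Then $f^*=0$, and the function $\max\{f,10\varepsilon\}$ does not depend on $z$. Fix $x^0$ and the randomness of the method. Until $f(x^k)\le10\varepsilon+\delta$ for the first time, the run does not depend on $z$.

After that, at most $10\varepsilon/\delta+1$ moves occur. Their times and signs determine $x^N$, which therefore takes at most $(2N+1)^{10\varepsilon/\delta+1}$ values. A fixed point is $\varepsilon$-optimal with probability at most $2^{-n}$. A union bound gives the claim.

*Part 3.* Let $u$ be uniform on the unit sphere. Put $f(x)=\|x\|/2-\langle u,x\rangle$ on the unit ball, and $f=+\infty$ outside it. Then $f(0)-f^*=1/2$.

Fix the randomness of the method and consider the candidates it would show if the point never moved. They do not depend on $u$. A candidate $q$ improves only if $\langle u,q\rangle>\|q\|/2$, and this spherical cap has measure at most $e^{-n/8}$. So the point moves within $N$ iterations with probability at most $2Ne^{-n/8}$. $\square$
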